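\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title[Selecting a histogram]{Selecting a histogram without knowing the exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper is concerned with the choice of a partition for a histogram built from $n$ independent observations whose laws lie in, or near, an exponential family with a completely unknown base measure. We construct a single selection rule which satisfies, for every such family, the Hellinger oracle inequality that one would ask for if the family were known: squared bias, plus number of cells, plus Kraft weight. The constant is universal and there is no logarithmic factor. Nothing is assumed about the partitions, the sizes of their cells, the range of the parameters or the tails. For dyadic partitions, a version of the rule runs in polynomial time.

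For real observations, we then estimate the means by trimmed averages on the selected cells. The same inequality holds if the family is disclosed at this last stage, or if it is never disclosed but satisfies a Bernstein-type condition with an unknown variance function. Without any condition, ignoring the family costs a factor of exact order $\sqrt n$ for the means, although it costs only a constant for the partition. The main tool is a logarithm-free deviation inequality for saturated linear functions with an arbitrary design.
\end{abstract}
\maketitle

\section{Introduction}\label{I}
Procedures that select a histogram for a Hellinger-type loss need to be told what the noise is. We shall show that, within exponential families, this information is superfluous. Here are three situations in which it is missing.

\noindent{\bf Problem 1: Estimating means when the variance function is unknown}.
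One observes independent counts, yields or durations $X_1,\ldots,X_n$ and wants to estimate their means $s_i$ by grouping the indices into cells. This is the problem from which Baraud and Birg\'e (2009) started. Their solution requires two known constants $\kappa$ and $\tau$ which control the Laplace transforms of the $X_i$, and their penalty is proportional to $\kappa$. In practice one seldom knows whether the data are Poisson, negative binomial, gamma or something else, and with which dispersion.

\noindent{\bf Problem 2: Estimating the intensity of a random measure of unknown type}.
One observes a random measure with independent increments, obtained by exponential tilting of a homogeneous one, the tilt depending on the location. It may be a Poisson process, a compound Poisson process with an unknown law of jumps, a gamma process, or a signal in a white noise of unknown level.

\noindent{\bf Problem 3: Grouping data distorted by an unknown mechanism}.
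The data come from a standard exponential family, but a value $x$ is only recorded with an unknown probability depending on $x$. This changes the base measure in an arbitrary way. Similarly, an exponential lifetime with hazard rate $s$, censored by an independent time, yields an indicator $\delta$ and a duration $t$ with density $s^\delta e^{-st}$ with respect to a measure determined by the unknown censoring law.

In the three cases, the law $P_i$ of the $i$-th observation belongs, at least approximately, to a family $\Q$ of probabilities proportional to $e^{\ip{\theta,T(x)}}\nu(dx)$. The statistic $T$, with values in $\R^d$, is known, and $\nu$ is not. Given a family $\M$ of partitions of $\{1,\ldots,n\}$ with Kraft weights $\Delta_m$, a statistician who knows $\Q$ aims at the risk
\begin{equation}\label{oracle}
\begin{split}
R_\Q&=\min_{m\in\M}\{B_\Q(m)+d|m|+\Delta_m\},\\
B_\Q(m)&=\sum_{I\in m}\,\inf_{Q\in\Q}\,\sum_{i\in I}h^2(P_i,Q),
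\end{split}
\end{equation}
where $h$ is the Hellinger distance. Our main result is that one rule $\hat m$, which does not depend on $\nu$, satisfies
\[
\E\left[B_\Q(\hat m)+|\hat m|+\Delta_{\hat m}\right]\le C\,R_\Q
\]
for all $\nu$ and all $P_1,\ldots,P_n$, with a universal constant $C$. This cannot be obtained by first estimating the family. Since $\nu$ is arbitrary, the $P_i$ cannot be estimated in Hellinger distance at any rate, even when they are all equal. For real data, we also determine what happens to the means. Their estimation at the risk $R_\Q$ remains possible over a nonparametric class of variance functions. Over all natural exponential families, a factor of order $\sqrt n$ is lost, and no more.

Regression in a \emph{known} exponential family has been much studied. Kolaczyk and Nowak (2004) and Brown, Cai and Zhou (2010) deal with means that stay in a compact set, and Frick, Munk and Sieling (2014) with change points. Cleynen and Lebarbier (2017) prove an oracle inequality for segmentations when the parameters lie in a compact set and the segments have length at least of order $\log^2n$. The closest results to ours are those of Baraud and Chen (2020) and Chen (2022), based on the $\rho$-estimators of Baraud, Birg\'e and Sart (2017). They use the same loss as we do, allow misspecification, and cover many models besides histograms. They need the family to be known, and the dimension of a model is multiplied by a logarithm of $n$. Theorem~\ref{T-means} below removes this factor for histograms, even for a known family. Baraud and Birg\'e (2009) assume that the common refinement of $m$ and $m'$ has $O(|m|+|m'|)$ cells. Baraud (2011) dispenses with this assumption, as we do, but still uses known bounds on the noise. These last two papers need no exponential family, and their loss $(\sqrt{s_i}-\sqrt{t_i})^2$ is unbounded whereas $h^2\le1$, so that their results and ours do not contain each other.

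When the noise is unknown, Baraud, Giraud and Huet (2009) treat Gaussian errors with an unknown variance. Distribution-free segmentation methods, such as those of Arlot, Celisse and Harchaoui (2019) or Madrid Padilla, Yu, Wang and Rinaldo (2021), are analysed for a kernel distance or for the Kolmogorov distance. These can be much smaller than the Hellinger distance. Between the Bernoulli laws with parameters $p$ and $2p$, their squares are of order $p^2$, while $h^2$ is of order $p$. Generalized linear models with an unspecified base measure were studied by Rathouz and Gao (2009) and by Ning, Zhao and Liu (2017), for a correctly specified linear predictor and under regularity conditions. The elimination of $\nu$ by conditioning on unordered values is due to Kalbfleisch (1978), and its pairwise version to Liang and Qin (2000). It is our starting point.

Section~\ref{A} presents the rule and the main theorem. Section~\ref{V} is devoted to examples of partitions and to computation, and Section~\ref{U} to the estimation of means. The deviation inequality on which the selection results rest is established in Section~\ref{B}. The other proofs are in Section~\ref{P}.

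Throughout, $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. We use freely the facts that $h^2$ is subadditive over products, decreases under measurable maps, and is bounded by the total variation distance and by half the Kullback--Leibler divergence. The letter $C$ stands for a universal constant and $C(K)$ for one that depends on $K$ only; their values may vary. We write $|A|$ for the cardinality of $A$ and $x\wedge y=\min\{x,y\}$. The numerical constants in our procedures were chosen to keep the proofs short and are not meant for practical use.

\section{Presentation of the method}\label{A}
\subsection{The statistical framework}
We observe independent variables $X_1,\ldots,X_n$ with values in a measurable space $\Y$ and with arbitrary laws $P_1,\ldots,P_n$. We are given a measurable map $T:\Y\to\R^d$ and we set $T_i=T(X_i)$. We are also given a nonempty family $\M$ of partitions of the index set, with weights satisfying
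\begin{equation}\label{kraft}
\sum_{m\in\M}e^{-\Delta_m}\le1 .
\end{equation}
For any nonempty set $\Q$ of laws on $\Y$, we define $B_\Q(m)$ and $R_\Q$ by (\ref{oracle}). An \emph{exponential family} will be any set of laws of the form $e^{\ip{\theta,T}-A(\theta)}\cdot\nu$ with a common $\sigma$-finite measure $\nu$. Let
\[
\psi(v)=\tanh(v/2)\qquad\mbox{and}\qquad g(v)=2\psi(v)-\psi^2(v)=1-\frac4{(1+e^v)^2}.
\]
We shall only use the following property of exponential families, in which $\alpha\in(0,1]$.\vspace{2mm}

\noindent{\bf S}$(\alpha)$\,: {\it There is a map $\theta:\Q\to\R^d$ such that, for all $Q,Q'\in\Q$ and independent $X\sim Q$, $X'\sim Q'$, the variable $v=\ip{\theta(Q)-\theta(Q'),T(X)-T(X')}$ satisfies}
\[
\E\left[4\psi(v)-3\psi^2(v)\right]\ge\alpha\,h^2(Q,Q').
\]

\begin{prop}\label{P-S}
i) Every exponential family satisfies {\bf S}$(1)$.

ii) Let $\Y=\R$ and $T(x)=x$. The translates of a density with finite variance $\sigma^2$ and finite Fisher information $\mathcal I$ satisfy {\bf S}$(\alpha)$ with $\alpha=1/(625\sigma^2\mathcal I)$.
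\end{prop}

\subsection{The selection procedure}
Take two indices in the same cell of $m$, and suppose that we see the two corresponding values without being told which is which. If the cell is homogeneous, we cannot guess better than at random. If the two laws are distinct members of an exponential family, the best guess is given by a logistic rule that does not involve $\nu$. We let a second partition $m'$ challenge $m$ by proposing such rules, and we score them by their reduction of the squared error, which is $g$.

For an array $(f_{ij})$, we set
\[
\Sigma_m[f_{ij}]=\sum_{I\in m}\frac1{|I|}\sum_{i,j\in I,\ i<j}f_{ij}.
\]
Let $S_{m'}$ be the space of all $\beta\in(\R^d)^n$ that are constant on the cells of $m'$, and
\[
U(m,m')=\sup_{\beta\in S_{m'}}\Sigma_m\left[g\left(\ip{\beta_i-\beta_j,T_i-T_j}\right)\right].
\]
With $\pen(m)=128\,(150\,d|m|+\Delta_m)$, we define $\hat m$ as a minimizer over $\M$ of
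\begin{equation}\label{crit}
\crit(m)=\max_{m'\in\M}\{U(m,m')-\pen(m')\}+256\,(|m|+\Delta_m).
\end{equation}
The use of a bounded score in place of a log-likelihood follows Baraud (2011) and Baraud, Birg\'e and Sart (2017). Criteria with the shape of (\ref{crit}) appear in Goldenshluger and Lepski (2011) and Sart (2014).

\subsection{An oracle inequality for the procedure}
\begin{thm}\label{T-main}
Let (\ref{kraft}) hold. Whatever the laws $P_1,\ldots,P_n$, the family $\Q$ satisfying {\bf S}$(\alpha)$ and $z>0$, with probability at least $1-2e^{-z}$,
\begin{equation}\label{main}
B_\Q(\hat m)+|\hat m|+\Delta_{\hat m}\le\frac C\alpha\left(\min_{m\in\M}\{B_\Q(m)+d|m|+\Delta_m\}+z\right).
\end{equation}
In particular, this holds with $\alpha=1$ for every exponential family with statistic $T$.
\end{thm}

Integrating in $z$ gives the bound stated in the introduction. In general, neither $|m|$ nor $\Delta_m$ can be dropped from the benchmark $R_\Q$, even for Gaussian data with a known variance; see Birg\'e and Massart (2001). The bound is robust, since changing $k$ of the laws $P_i$ in an arbitrary way increases $R_\Q$ by at most $k$. By Proposition~\ref{P-S}, the same rule also adapts to additive errors of unknown shape, with a constant depending on $\sigma^2\mathcal I$ only.

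\section{Some families of partitions}\label{V}
We take $d=1$ in this section.

\subsection{Example 1: dyadic partitions}\label{V1}
Call a partition \emph{dyadic} if it is obtained from the index set by repeatedly cutting intervals into two halves, as equal as possible. There are at most $4^{D-1}$ such partitions with $D$ cells, so that $\Delta_m=2|m|$ satisfies (\ref{kraft}). The criterion (\ref{crit}) looks hard to minimize, but for this family it has a tractable substitute.

Let $n$ be a power of 2, index the data by $0,\ldots,n-1$, and denote by $\oplus$ the addition of binary digits modulo 2. For a dyadic interval $A$ and an integer $0\le c<n$, let $G(A,c)$ approximate from below, within 1, the quantity
\begin{equation}\label{G}
\sup_{b\in\R}\ \sum_{i\in A,\ i<i\oplus c}g\left(b\,(T_i-T_{i\oplus c})\right).
\end{equation}
Set $a=128\times152$, and let $F(I,c)$ be the maximum of $\sum_{A\in\pi}[G(A,c)-a]$ over the dyadic partitions $\pi$ of $I$. Define $\hat m$ as a dyadic partition minimizing
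\begin{equation}\label{crit2}
\crit'(m)=\sum_{I\in m}\Bigl(3a+\frac1{|I|}\sum_{c=0}^{|I|-1}F(I,c)\Bigr).
\end{equation}

\begin{thm}\label{T-fast}
This partition can be computed with a number of arithmetic operations and of evaluations of $g$ and $g^{-1}$ which is polynomial in $n$. It satisfies the conclusion of Theorem~\ref{T-main} for the family of dyadic partitions with $\Delta_m=2|m|$.
\end{thm}

\subsection{Example 2: a single index with unknown link and unknown family}
Suppose that each $X_i$ comes with a deterministic covariate $x_i\in\R^p$. A vector $w\in\R^p$ ranks the indices according to $\ip{w,x_i}$, ties being broken by the value of $i$. Let $\M$ consist of the dyadic partitions of all these rankings. The common refinement of two such partitions may have about $|m||m'|$ cells, so that the assumption of Baraud and Birg\'e (2009) does not hold with a fixed constant.

Since $N$ linear forms on $\R^k$ have at most $(2N+1)^k$ sign patterns, the vectors with at most $k$ nonzero coordinates produce at most $(pn^2)^k$ rankings. Hence (\ref{kraft}) holds with $\Delta_m=2|m|+k\log(epn^2)$, where $k\ge1$ is the smallest integer for which $m$ arises in this way.

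\begin{prop}\label{P-BV}
Assume that all the $P_i$ belong to $\Q$. Assume also that, for the ranking defined by some $w$ with at most $k$ nonzero coordinates, $k\ge1$, the Hellinger distances between consecutive laws add up to at most $L$. Then
\[
R_\Q\le C\left[(nL^2)^{1/3}+k\log(epn)\right].
\]
For the family of Example~1 and the natural ranking, $R_\Q\le C[(nL^2)^{1/3}+1]$.
\end{prop}

If $\Q$ is a natural exponential family with variance function $V$ and the means $s_i$ are a monotone function of $\ip{w,x_i}$, one can take $L=\int_{\min s_i}^{\max s_i}(8V)^{-1/2}$. This gives the usual order of the risk of isotonic regression, with none of $\Q$, $k$, $L$ or the link being known.

\subsection{Example 3: random measures with independent increments}
Because $n$ does not appear in (\ref{main}), a random measure can be cut into arbitrarily small pieces at no cost. Let $\Psi$ be the unknown log-Laplace transform of an infinitely divisible law. Let $N$ have independent increments on $[0,1)^p$, with
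\[
\log\E\left[e^{zN(A)}\right]=\int_A[\Psi(\theta(x)+z)-\Psi(\theta(x))]\,dx ,
\]
where $\theta$ takes its values in the interior of the domain of $\Psi$. The intensity of $N$ is $s=\Psi'(\theta)$. Suppose, for simplicity, that $\theta$ is constant on each of $n$ equal cubes $A_i$ which partition $[0,1)^p$, and set $X_i=N(A_i)$. The $X_i$ follow an exponential family $\Q$ in which the squared Hellinger distance between the parameters $\theta$ and $\theta'$ is $1-e^{-J(\theta,\theta')/n}$, where
\[
J(\theta,\theta')=\frac{\Psi(\theta)+\Psi(\theta')}2-\Psi\Bigl(\frac{\theta+\theta'}2\Bigr).
\]
The function $J$ increases when its arguments move apart. Therefore, once the grid is so fine that $n\ge J(\min\theta,\max\theta)$, the bias $B_\Q(m)$ lies between $\frac12\inf\int J(\theta,\theta')$ and $\inf\int J(\theta,\theta')$, the infima being over the functions $\theta'$ that are constant on the cells of $m$.

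In terms of the intensities $s$ and $t$, $J$ equals $(\sqrt s-\sqrt t)^2/2$ for a Poisson process, which is half the loss of Baraud and Birg\'e (2009). It equals $(s-t)^2/(8\sigma^2)$ for a white noise of level $\sigma$, and a multiple of $\log[(s+t)/(2\sqrt{st})]$ for a gamma process. One rule serves for all of them.

\section{Estimating the means}\label{U}
In this section $\Y=\R$, $T(x)=x$, and $\Q$ is a nondegenerate steep natural exponential family, the parameter ranging over the interior of its natural domain. The means of its elements then fill the interior of the convex hull of the support of $\nu$ (Barndorff-Nielsen, 1978, Chapter~9). We denote by $Q(t)$ the element with mean $t$. If $t$ is outside this open interval, $Q(t)$ denotes the Dirac mass at the nearest endpoint. The loss of an estimator $\hat s$ is
\[
\ell_\Q(\hat s)=\sum_{i=1}^nh^2\bigl(P_i,Q(\hat s_i)\bigr).
\]

Consider a cell of $\hat m$ with $r$ elements. For an integer $1\le l\le r/4$, let $\hat\mu_l$ be the average of its observations after removal of the $l$ smallest and the $l$ largest ones. We set $\hat s_i=\hat\mu_{\hat l}$ on the cell, where $\hat l$ is given by one of the three rules below. If the cell is so small that the range of $\hat l$ is empty, we use the ordinary average. Rules A and B are instances of the method of Lepskii (1991). For the optimality of trimmed means under moment assumptions, see Lugosi and Mendelson (2021).

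\subsection{When the family is disclosed after the selection}
\emph{Rule A} takes for $\hat l$ the smallest integer in $[1,r/4]$ such that
\[
r\,h^2\bigl(Q(\hat\mu_{\hat l}),Q(\hat\mu_l)\bigr)\le32\,l\quad\mbox{for all integers }l\in[\hat l,r/4].
\]

\subsection{When the variance function is unknown}
Let $K\ge1$ and $u\in\{0,1\}$ be given, and consider the following condition.\vspace{2mm}

\noindent{\bf B}$(K,u)$\,: {\it If $u=1$, then $\nu$ is supported by the integers. If $X\sim Q\in\Q$ has mean $\mu$ and variance $\sigma^2$, then}
\[
\log\E\left[e^{z(X-\mu)}\right]\le\sigma^2z^2\quad\mbox{for }|z|\le\frac1{K(\sigma+u)}.
\]
This puts no bound on $\sigma^2$ and does not specify how it depends on $\mu$. The inequality holds with $K=\max\{3K_0,1\}$ as soon as the variance function satisfies $|V'|\le K_0(\sqrt V+u)$. Indeed, the derivative of $\log V$ with respect to the natural parameter is $V'$, so that the variance stays below $2\sigma^2$ over this range of tilts. Thus {\bf B}$(6,0)$ covers the Gaussian families with any variance and the gamma families with any shape at least 1. Likewise {\bf B}$(6,1)$ covers the Poisson family, all binomial families and the negative binomial ones with size at least 1.

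\emph{Rule B} uses $K$ and $u$ only. Set $\eta=1/(2000K^2)$. Form $\lfloor r/2\rfloor$ disjoint pairs of indices in the cell, in a way that does not depend on the data, and let $W_j$ be the absolute difference of the observations in the $j$-th pair. Let $\hat\pi(y)$ be the proportion of the $W_j$ that exceed $y$, and
\[
\hat\sigma=\min\{y\ge0\,|\,\hat\pi(y)\le\eta\}+u\sqrt{\hat\pi(0)/\eta},\qquad
\omega_l=9\hat\sigma\sqrt{l/r}+1100Ku\,l/r .
\]
Then $\hat l$ is the smallest integer in $[1,\eta r/24]$ such that $|\hat\mu_{\hat l}-\hat\mu_l|\le2\omega_l$ for all integers $l\in[\hat l,\eta r/24]$.

\subsection{When nothing is known}
\emph{Rule C} takes $\hat l=\lceil\sqrt r/4\rceil$ for $r\ge4$.

\subsection{Risk bounds}
\begin{thm}\label{T-means}
Let $\hat m$ be the partition of Theorem~\ref{T-main} or of Theorem~\ref{T-fast}. Whatever $P_1,\ldots,P_n$, $\Q$ and $z>0$, with probability at least $1-3e^{-z}$,
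\[
\ell_\Q(\hat s)\le(R_\Q+z)\times
\begin{cases}
C&\mbox{for Rule A},\\
C(K)&\mbox{for Rule B, if $\Q$ satisfies {\bf B}$(K,u)$},\\
C\sqrt n&\mbox{for Rule C}.
\end{cases}
\]
\end{thm}

The last factor cannot be improved, even when there is nothing to select.

\begin{thm}\label{T-low}
Let $n\ge4$ and let $\M$ consist of the partition with one cell, with weight $0$. For every measurable map $\hat s:\R^n\to\R^n$, there exist a natural exponential family $\Q$ on at most three points and a vector $s\in[0,1]^n$ such that, when $P_i=Q(s_i)$ for all $i$,
\[
\E[\ell_\Q(\hat s)]\ge\frac{\sqrt n}{32}\,R_\Q .
\]
\end{thm}

The reason is that a few large values may be rare events, which should enter the mean, or outliers, which should not. The choice of the partition does not require us to decide between these two explanations.

\section{A deviation inequality}\label{B}
The supremum below is an offset process in the sense of Liang, Rakhlin and Sridharan (2015). Vapnik--Chervonenkis theory bounds it by a multiple of $D\log(eN/D)$. We show that the logarithm is not needed, whatever the subspace.

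\begin{thm}\label{T-dev}
Let $\xi_1,\ldots,\xi_N$ be independent centered random variables, each with values in an interval of length $2$. Let $W$ be a linear subspace of $\R^N$ with dimension at most $D$, where $D\ge1$, and
\[
Z=\sup_{v\in W}\sum_{j=1}^N\left[\xi_j\psi(v_j)-\tfrac14\psi^2(v_j)\right].
\]
Then $\E[e^{Z/64}]\le e^{150D}$.
\end{thm}

The difficulty is that the set of coordinates at which $\psi$ saturates depends on $v$. We describe $v$ by means of a random set of coordinates that misses the saturated ones, in the manner of Clarkson and Shor (1989), and by a Gaussian perturbation, as in the PAC-Bayesian method (Audibert and Catoni, 2011). The estimate (\ref{lev}) is a form of the bound of Cohen {\it et al.}\ (2015) on leverages computed from a uniform sample.

\begin{proof}
We shall use $|\xi_j|\le2$, Hoeffding's bound $\E[e^{t\xi_j}]\le e^{t^2/2}$, and
\[
|\psi'|\le1/2,\qquad|\psi''|\le1/4,\qquad v^2\wedge1\le5\psi^2(v).
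\]
Write the elements of $W$ as $v_j=\ip{a_j,\beta}$ with $\beta\in\R^D$. Set $\lambda=1/64$ and $q=\lambda^2$, and fix $\kappa>0$. For $S\subset\{1,\ldots,N\}$, let
\[
G_S=\kappa\,{\rm Id}+\sum_{j\in S}a_ja_j^\top,\qquad\ell_j(S)=a_j^\top G_S^{-1}a_j,\qquad E_S=\{j\,|\,\ell_j(S)>\lambda\}.
\]

\emph{Step 1: an exponential moment.} Let $Z_S=\sup_{v\in W}\sum_{j\in E_S}\xi_j\psi(v_j)$. The number $\psi(v)$ is the average of ${\rm sign}(v-t)$ when $t$ follows the logistic distribution. Hence $Z_S$ is at most the largest of the sums $\sum_{j\in E_S}\xi_j\sigma_j$, where $\sigma_j=1$ if $\ip{a_j,\beta}>t$ and $\sigma_j=-1$ otherwise, and $(\beta,t)$ ranges over $\R^{D+1}$. Half-spaces of $\R^D$ have VC-dimension $D+1$. By Sauer's lemma, the number of these sign vectors is at most
\[
\sum_{i\le D+1}\binom{|E_S|}i\le(2/q)^{D+1}(1+q/2)^{|E_S|}.
\]
Therefore $\E[e^{\lambda Z_S}]\le(2/q)^{D+1}e^{q|E_S|}$. For $\gamma\in\R^D$, set
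\[
\Phi(S,\gamma)=\lambda Z_S-q|E_S|+\sum_{j\notin E_S}\left[\lambda\xi_j\psi(\ip{a_j,\gamma})-\frac q2\psi^2(\ip{a_j,\gamma})\right].
\]
By independence, $\E[e^{\Phi(S,\gamma)}]\le(2/q)^{D+1}$.

Let $\pi$ be the law of $(S,\gamma)$ under which each $j$ belongs to $S$ with probability $q$, independently, and $\gamma$ is $\mathcal N(0,G_S^{-1})$ given $S$. Then $\Xi=\log\int e^\Phi d\pi$ satisfies $\E[e^\Xi]\le(2/q)^{D+1}$. Moreover, by Jensen's inequality, for every probability $\rho$,
\begin{equation}\label{DV}
\int\Phi\,d\rho\le\Xi+{\rm KL}(\rho,\pi).
\end{equation}

\emph{Step 2: the choice of $\rho$.} Fix $\beta$ and the corresponding $v$. Let $k=\sum_j\psi^2(v_j)$ and $L=\{j\,|\,|v_j|>1\}$, so that $|L|\le5k$. Under $\rho$, no element of $L$ belongs to $S$, each other $j$ does with probability $q$, independently, and $\gamma$ is $\mathcal N(\beta,G_S^{-1})$ given $S$. Then
\begin{equation}\label{KL}
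{\rm KL}(\rho,\pi)=|L|\log\frac1{1-q}+\frac q2\sum_{j\notin L}v_j^2+\frac\kappa2\|\beta\|^2\le10qk+\frac\kappa2\|\beta\|^2 .
\end{equation}
Given $S$, the variable $\ip{a_j,\gamma}$ is $\mathcal N(v_j,\ell_j(S))$ under $\rho$. The conditional mean of $\psi(\ip{a_j,\gamma})$ is therefore within $\ell_j(S)/8$ of $\psi(v_j)$, and that of its square is at most $2\psi^2(v_j)+\ell_j(S)/2$. Since $Z_S\ge\sum_{j\in E_S}\xi_j\psi(v_j)$ and $q=\lambda^2$, we get
\begin{equation}\label{lowPhi}
\int\Phi\,d\rho\ge\lambda\sum_j\xi_j\psi(v_j)-qk-\lambda\int\sum_j\bigl(\ell_j(S)\wedge\lambda\bigr)\,d\rho .
\end{equation}

\emph{Step 3: the leverages.} Let $\ell'_j=\ell_j(S\setminus\{j\})\ge\ell_j(S)$. If $j\in S$, the Sherman--Morrison formula gives $\ell_j(S)=\ell'_j/(1+\ell'_j)\ge(\ell'_j\wedge1)/2$. Also $\sum_{j\in S}\ell_j(S)\le D$, by taking a trace. For $j\notin L$, the event $\{j\in S\}$ has $\rho$-probability $q$ and is independent of $\ell'_j$. Hence $q\sum_{j\notin L}\int(\ell'_j\wedge1)\,d\rho\le2D$, and
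\begin{equation}\label{lev}
\int\sum_j\bigl(\ell_j(S)\wedge\lambda\bigr)\,d\rho\le\lambda|L|+\frac{2D}q\le5\lambda k+\frac{2D}q .
\end{equation}
We combine (\ref{DV})--(\ref{lev}) and use $16q=\lambda/4$ to obtain
\[
\lambda\sum_j\left[\xi_j\psi(v_j)-\tfrac14\psi^2(v_j)\right]-\frac\kappa2\|\beta\|^2\le\Xi+128D\quad\mbox{for all }\beta .
\]
The exponential of the right-hand side has expectation at most $8192^{2D}e^{128D}\le e^{150D}$. As $\kappa$ decreases to $0$, the supremum over $\beta$ of the left-hand side increases to $\lambda Z$, and we conclude by monotone convergence.
\end{proof}

\section{Proofs}\label{P}
We first record an elementary fact. If $f$ and $\tilde f$ are two densities, then $f+\tilde f\le(\sqrt f+\sqrt{\tilde f})^2\le2(f+\tilde f)$, whence
\begin{equation}\label{tri}
h^2(f,\tilde f)\le\frac12\int\frac{(f-\tilde f)^2}{f+\tilde f}\le2h^2(f,\tilde f).
\end{equation}

\subsection{Proof of Proposition~\ref{P-S}}
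i) Let $\theta(Q)$ be a natural parameter of $Q$. Let $f$ be the density of $Q\otimes Q'$ with respect to $\nu\otimes\nu$, and $\tilde f(x,y)=f(y,x)$. Then $v=\log(f/\tilde f)$ and $\psi(v)=(f-\tilde f)/(f+\tilde f)$, evaluated at $(X,X')$. By symmetry, both $\E[\psi(v)]$ and $\E[\psi^2(v)]$ equal the middle term of (\ref{tri}), which is at least $h^2(Q\otimes Q',Q'\otimes Q)\ge h^2(Q,Q')$.

ii) For the translate by $\mu$, take $\theta=\mu/(500\sigma^2)$. Then $v=a+Y$, with $a=(\mu-\mu')^2/(500\sigma^2)$, $\E[Y]=0$ and $\E[Y^2]=a/250$. The function $\varphi=4\psi-3\psi^2$ satisfies $\varphi\ge-7$, $|\varphi''|\le4$, and $\varphi\ge\psi$ on $\R_+$. If $a\le1$, Taylor's formula gives $\E[\varphi(v)]\ge\psi(a)-a/125\ge a/10$. If $a>1$, then $\P(|Y|>a/2)\le0.016$, so that $\E[\varphi(v)]\ge0.984\,\psi(1/2)-0.112\ge1/10$. We conclude with the standard bounds $h^2(Q,Q')\le1\wedge[\mathcal I(\mu-\mu')^2/8]$ and $\sigma^2\mathcal I\ge1$.

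\subsection{Two inequalities for disjoint pairs}
\begin{lem}\label{L-pairs}
Let $\pp$ be a set of disjoint pairs $(i,j)$ of indices, with $i<j$.

i) Let $\mathcal B$ be a linear space of arrays $(b_{ij})_{(i,j)\in\pp}$ of vectors of $\R^d$, with dimension at most $D$, where $D\ge1$. The variable
\[
Y=\sup_{b\in\mathcal B}\sum_\pp g(\ip{b_{ij},T_i-T_j})-16\sum_\pp h^2(P_i,P_j)
\]
satisfies $\E[e^{Y/128}]\le e^{150D}$.

ii) Let $\Q$ satisfy {\bf S}$(\alpha)$. Let $Q_1,\ldots,Q_n\in\Q$, $\theta_i=\theta(Q_i)$ and $B=\sum_ih^2(P_i,Q_i)$. The variable
\[
Y'=\sum_\pp\left[\frac\alpha2h^2(Q_i,Q_j)-g(\ip{\theta_i-\theta_j,T_i-T_j})\right]-300B
\]
satisfies $\E[e^{Y'/128}]\le1$.
\end{lem}

\begin{proof}
i) For a given pair, let $\overline R=(P_i\otimes P_j+P_j\otimes P_i)/2$, and let $1+\delta$ be the density of $P_i\otimes P_j$ with respect to $\overline R$. We may take $|\delta|\le1$ and $\delta(y,x)=-\delta(x,y)$. By (\ref{tri}), $\int\delta^2d\overline R\le4h^2(P_i,P_j)$.

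Draw $(x,y)$ from $\overline R$, and then a sign $\eps$ with conditional mean $\delta(x,y)$. Output $(x,y)$ if $\eps=1$ and $(y,x)$ otherwise. The output has law $P_i\otimes P_j$, so we may suppose that the couples $(X_i,X_j)$ are generated in this way, independently. With $v=\ip{b_{ij},T(x)-T(y)}$ and $\xi=\eps-\delta$, the contribution of the pair to the first sum in $Y$ is
\[
g(\eps v)=2\eps\psi(v)-\psi^2(v)\le2\left[\xi\psi(v)-\tfrac14\psi^2(v)\right]+2\delta^2,
\]
because $2\delta\psi-\psi^2/2\le2\delta^2$. Conditionally on all the couples $(x,y)$, the $\xi$ are independent and centered, and the vector of the $v$ ranges over a fixed space of dimension at most $D$. Theorem~\ref{T-dev} therefore applies conditionally. It remains to observe that, for each pair,
\[
\E\bigl[e^{\delta^2/64}\bigr]\le1+\E[\delta^2]/32\le\exp\left[16h^2(P_i,P_j)/128\right].
\]

ii) Set $\lambda=1/128$. For a given pair, let $R=P_i\otimes P_j$, $R'=Q_i\otimes Q_j$ and $\chi=h^2(R,R')$. We view $\psi$ and $g$ as functions on $\Y^2$, through the argument $\ip{\theta_i-\theta_j,T(x)-T(y)}$, and we set $\tau=\int\psi^2dR'$. Assumption {\bf S}$(\alpha)$ reads
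\[
\int g\,dR'\ge\frac\alpha2h^2(Q_i,Q_j)+\frac\tau2 .
\]
Since $|g|\le3|\psi|$, the function $f=e^{-\lambda g}-1$ satisfies $|f|\le6\lambda|\psi|$ and $f\le-\lambda g+9\lambda^2\psi^2$. We write $dR-dR'=2\sqrt{dR'}(\sqrt{dR}-\sqrt{dR'})+(\sqrt{dR}-\sqrt{dR'})^2$ and use the Cauchy--Schwarz inequality to get
\[
\int f\,dR-\int f\,dR'\le12\lambda\sqrt{2\tau\chi}+12\lambda\chi\le\lambda\tau/4+300\lambda\chi .
\]
As $9\lambda\le1/4$, it follows that
\[
\log\int e^{-\lambda g}dR\le\int f\,dR\le\lambda\left[300\chi-\frac\alpha2h^2(Q_i,Q_j)\right].
\]
The pairs are independent and their values of $\chi$ add up to at most $B$, whence the result.
\end{proof}

\subsection{Proof of Theorem~\ref{T-main}}
We pass from disjoint pairs to $\Sigma_m$ by the averaging device of Hoeffding (1963). Label each cell $I$ of $m$ by the integers modulo $|I|$, draw a residue $c$ uniformly, and pair two distinct indices when their labels add up to $c$. The pairs are disjoint, and each pair in $I$ appears with probability $1/|I|$. Thus $\Sigma_m[f_{ij}]$ is the average of $\sum_\pp f_{ij}$ over a random $\pp$ which is independent of the data.

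Let $m$ achieve the minimum in (\ref{main}). Choose $Q_i\in\Q$, constant on the cells of $m$, such that $B=\sum_ih^2(P_i,Q_i)\le B_\Q(m)+1$, and let $\theta_i=\theta(Q_i)$. For $m'\in\M$, set
\[
H(m')=\Sigma_{m'}\left[h^2(Q_i,Q_j)\right],\qquad U_\theta(m')=\Sigma_{m'}\left[g(\ip{\theta_i-\theta_j,T_i-T_j})\right].
\]
Note that $U_\theta(m')\le U(m',m)$. In a Hilbert space, $|I|^{-1}\sum_{i<j}\|u_i-u_j\|^2=\min_u\sum_i\|u_i-u\|^2$, where the indices range over $I$. Applied to square roots of densities, this gives $\Sigma_m[h^2(P_i,P_j)]\le B$.

A supremum of averages is at most the average of the suprema. By Jensen's inequality and Lemma~\ref{L-pairs}, we thus have, for each $m'$,
\begin{align*}
\E\exp\left[\bigl(U(m,m')-16B\bigr)/128\right]&\le e^{150d|m'|},\\
\E\exp\left[\bigl(\alpha H(m')/2-U_\theta(m')-300B\bigr)/128\right]&\le1 .
\end{align*}
By Markov's inequality and (\ref{kraft}), with probability at least $1-2e^{-z}$, for all $m'\in\M$,
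\begin{align}
U(m,m')&\le16B+\pen(m')+128z,\label{up}\\
U_\theta(m')&\ge\alpha H(m')/2-300B-128(\Delta_{m'}+z).\label{down}
\end{align}
From (\ref{up}) we get $\crit(m)\le16B+128z+2\pen(m)$. From (\ref{down}), using $m$ as the challenger of $\hat m$, we get
\[
\crit(\hat m)\ge\alpha H(\hat m)/2-300B-128z-\pen(m)+128(|\hat m|+\Delta_{\hat m}).
\]
Since $\crit(\hat m)\le\crit(m)$,
\begin{equation}\label{almost}
\alpha H(\hat m)/2+128(|\hat m|+\Delta_{\hat m})\le316B+3\pen(m)+256z .
\end{equation}
Finally, in each cell $I$ of $\hat m$, we bound the infimum over $Q$ in (\ref{oracle}) by the average over $Q=Q_j$, $j\in I$. As $h^2(P_i,Q_j)\le2h^2(P_i,Q_i)+2h^2(Q_i,Q_j)$, this gives
\begin{equation}\label{BH}
B_\Q(\hat m)\le2B+4H(\hat m).
\end{equation}
Together with (\ref{almost}), this proves (\ref{main}).

\subsection{Proof of Theorem~\ref{T-fast}}
Each term of (\ref{G}) is a monotone function of $b$ with values in $(-3,1)$. Consider $b=0$ and the $O(n^2)$ values of $b$ at which some nonconstant term is a multiple of $1/n$. Moving from any $b$ to the nearest of these values changes each term by at most $1/n$, so the maximum over them can serve as $G(A,c)$. There are fewer than $2n^2$ couples $(A,c)$. If $I_0$ and $I_1$ are the halves of $I$, then $F(I,c)=\max\{G(I,c)-a,F(I_0,c)+F(I_1,c)\}$. The criterion (\ref{crit2}) is additive over the cells and is minimized by a recursion of the same kind. This proves the first claim.

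We now keep the notation of the previous proof. For a dyadic interval $I$ and $c<|I|$, let $\pp(I,c)$ be the set of pairs $(i,i\oplus c)$ with $i\in I$ and $i<i\oplus c$. These pairs are disjoint and contained in $I$, and each pair in $I$ occurs for exactly one $c$. We apply Lemma~\ref{L-pairs}~i) to each dyadic partition $\pi$ of $I$, with $D=|\pi|$, and sum over $\pi$:
\[
\E\exp\Bigl[\frac1{128}\Bigl(F(I,c)-16\sum_{\pp(I,c)}h^2(P_i,P_j)\Bigr)\Bigr]\le\sum_\pi e^{-2|\pi|}\le1 .
\]
We average over $c$ by Jensen's inequality and use the independence of the cells of $m$. With probability at least $1-e^{-z}$, we obtain $\crit'(m)\le16B+3a|m|+128z$.

Let $m'$ be another dyadic partition and $I\in m'$. The partition $m$ cuts $I$ into $D_I$ dyadic intervals. Every cell of the common refinement of two dyadic partitions is a cell of one of them, so $\sum_{I\in m'}D_I\le|m|+|m'|$. The map $i\mapsto i\oplus c$ sends dyadic intervals to dyadic intervals. Hence $i\mapsto\theta_i-\theta_{i\oplus c}$ is constant on the cells of a dyadic partition of $I$ with at most $2D_I$ cells. Using this partition and these values of $b$ to bound $F(I,c)$ from below, we get
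\[
\crit'(m')\ge U_\theta(m')-2(a+1)(|m|+|m'|)+3a|m'| .
\]
Combining this with (\ref{down}), where $\Delta_{m'}=2|m'|$, we find that, with probability at least $1-2e^{-z}$,
\[
\alpha H(\hat m)/2+(a-258)|\hat m|\le316B+(5a+2)|m|+256z .
\]
We conclude by (\ref{BH}).

\subsection{Proof of Proposition~\ref{P-BV}}
We use the splitting argument of Birman and Solomjak (1967). For an interval $I$ of the ranking, let $L(I)$ be the sum of the Hellinger distances between consecutive laws in $I$. Starting from the whole index set, halve $I$ whenever $|I|L^2(I)>1$. Each cell of the resulting partition $m$ contributes at most 1 to $B_\Q(m)$, so that $B_\Q(m)\le|m|$.

An interval which is cut at depth $j$ has at most $2n2^{-j}$ elements, hence $L(I)>(2n2^{-j})^{-1/2}$. There are thus at most $2^j\wedge(L\sqrt{2n}\,2^{-j/2})$ such intervals, and there is no cut at all if $nL^2\le1$. Summing over $j$ gives $|m|\le1+C(nL^2)^{1/3}$, and both bounds follow.

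\subsection{Trimmed means}
For a law $Q$ on $\R$, let $\Lambda(z)=\log\int e^{zx}Q(dx)$ and $\Lambda^*(t)=\sup_z[zt-\Lambda(z)]$. The next lemma is a robust form of Chernoff's bound.

\begin{lem}\label{L-trim}
Let $X_1,\ldots,X_r$ be independent with laws $P_i$. Let $Q$ be any law on $\R$ and $b=\sum_ih^2(P_i,Q)$. For every integer $1\le l\le r/4$,
\[
\P\left[r\Lambda^*(\hat\mu_l)>16\,l\right]\le3e^{17b-l}.
\]
\end{lem}

\begin{proof}
Fix $i$. Let $f$ and $q$ be the densities of $P_i$ and $Q$ with respect to $P_i+Q$, and set $h_i=h(P_i,Q)$ and $A_i=\{f>4q\}$. On $A_i$ we have $f\le4(\sqrt f-\sqrt q)^2$, so that $P_i(A_i)\le8h_i^2$. Outside $A_i$ we have $(f-q)^2/q\le9(\sqrt f-\sqrt q)^2$. Since $Q(A_i)\le P_i(A_i)$,
\begin{equation}\label{chi}
\int_{A_i^c}\frac{f^2}q=\int_{A_i^c}\left[\frac{(f-q)^2}q+2f-q\right]\le1+18h_i^2 .
\end{equation}
Call $i$ bad if $X_i\in A_i$, and good otherwise. The number $O$ of bad indices satisfies $\P(O>l)\le e^{-l}\E[e^O]\le e^{14b-l}$.

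Fix $z>0$ with $\Lambda(z)<\infty$, and let $L(x)=e^{zx-\Lambda(z)}$. Set $Y_i=[(1+L(X_i))/2]^{1/2}$ if $i$ is good and $Y_i=1$ otherwise. By the Cauchy--Schwarz inequality and (\ref{chi}), $\E[Y_i]\le8h_i^2+1+9h_i^2$. Hence $\E[\prod_iY_i]\le e^{17b}$.

Suppose that $O\le l$ and $r[z\hat\mu_l-\Lambda(z)]>16l$. The $j$-th largest good observation is at least the $(j+l)$-th largest observation. So the $r-2l$ largest good observations have an average of at least $\hat\mu_l$. We use $Y_i\ge L^{1/4}(X_i)$ for these, and $Y_i\ge2^{-1/2}$ for the $2l$ others. Since $r-2l\ge r/2$,
\[
\prod_iY_i\ge2^{-l}\exp\left[\frac{r-2l}4\bigl(z\hat\mu_l-\Lambda(z)\bigr)\right]\ge2^{-l}e^{2l}\ge e^l .
\]
This event therefore has probability at most $e^{17b-l}$.

The sets $\{t\,|\,r[zt-\Lambda(z)]>16l\}$, for $z>0$, are nested open half-lines. Their union is that of an increasing sequence of them, so the same bound holds with a supremum over $z>0$. The case $z<0$ is symmetric.
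\end{proof}

We also need to compare $h$ with $\Lambda^*$ and with the difference of the means.

\begin{lem}\label{L-comp}
Let $\Q$ be as in Section~\ref{U}, let $Q\in\Q$ have mean $\mu$ and variance $\sigma^2$, and let $t\in\R$.

i) We have $2h^2(Q(t),Q)\le\Lambda^*(t)$.

Assume moreover that {\bf B}$(K,u)$ holds.

ii) If $\Lambda^*(t)\le16\eps^2$ with $0<\eps\le1/(16K)$, then $|t-\mu|\le9\sigma\eps+16Ku\eps^2$.

iii) We have $h^2(Q(t),Q)\le(56K)^2(t-\mu)^2/\sigma^2$. If $u=1$, then also $h^2(Q(t),Q)\le|t-\mu|$.

iv) If $X$ and $X'$ are independent with law $Q$, then $\P(|X-X'|>\sigma)\ge\sigma^2/[102K^2(\sigma+u)^2]$.
\end{lem}

\begin{proof}
i) If $t$ is the mean of an element of $\Q$, then $\Lambda^*(t)={\rm KL}(Q(t),Q)$. Otherwise $Q(t)$ is the Dirac mass at an endpoint $x$. Letting $z$ tend to $\pm\infty$ gives $\Lambda^*(t)\ge-\log Q(\{x\})={\rm KL}(Q(t),Q)$.

ii) Set $z_0=1/[K(\sigma+u)]$. For $0<z\le z_0$, we have $z|t-\mu|-\sigma^2z^2\le16\eps^2$. The choice $z=z_0\wedge(4\eps/\sigma)$ gives $|t-\mu|\le8\sigma\eps+16K(\sigma+u)\eps^2$.

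iv) Let $Y=X-\mu$. Since $\sigma z_0\le1$, we have $\E[\cosh(z_0Y)]\le1+2\sigma^2z_0^2$, whence $\E[Y^4]\le48\sigma^2/z_0^2$. Then $\E[(X-X')^4]=2\E[Y^4]+6\sigma^4\le102\sigma^2/z_0^2$, and we apply the Paley--Zygmund inequality to $(X-X')^2$.

iii) The laws $Q(t)$ and $Q$ are stochastically ordered. If they are supported by the integers, the monotone coupling shows that their total variation distance is at most $|t-\mu|$. This is the second claim.

For the first, the bound on $\E[Y^4]$ gives $\E[|Y|^3]\le7\sigma^2/z_0$. Moreover $y(e^{zy}-1)\ge zy^2-z^2|y|^3/2$ for $z>0$. Tilting $Q$ by $z\in(0,z_0/7]$ therefore raises the mean by
\[
\frac{\E[Y(e^{zY}-1)]}{\E[e^{zY}]}\ge\frac{z\sigma^2}4,
\]
and negative tilts are treated in the same way. If $|t-\mu|\le\sigma^2z_0/28$, it follows that $Q(t)$ is a tilt of $Q$ by some $z$ with $|z|\le4|t-\mu|/\sigma^2$. Then $\Lambda^*(t)\le z(t-\mu)\le4(t-\mu)^2/\sigma^2$, and i) applies.

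Suppose now that $|t-\mu|>\sigma^2z_0/28$. If $\sigma\ge u$, then $56K|t-\mu|>\sigma$ and the claim is trivial. If $\sigma<u=1$, then $56K|t-\mu|>\sigma^2$ and it follows from the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{T-means}}
Fix a set $I$ of $r$ indices and a law $Q\in\Q$, with mean $\mu$ and variance $\sigma^2$. Let $b=\sum_{i\in I}h^2(P_i,Q)$, and let $\hat s_I$ be the value produced on $I$ by the rule under study. We shall construct a positive integer $k$, depending only on the $X_i$ with $i\in I$, such that
\begin{equation}\label{cell}
r\,h^2(Q(\hat s_I),Q)\le\Gamma k\qquad\mbox{and}\qquad\P(k>l)\le11e^{17b-l}\quad\mbox{for all integers }l\ge0 .
\end{equation}
Here $\Gamma$ is $80$, $C(K)$ or $8\sqrt n$, according to the rule.

Let $k_1$ be the smallest positive integer such that $r\Lambda^*(\hat\mu_l)\le16l$ for all integers $l\in[k_1,r/4]$. By Lemma~\ref{L-trim}, $\P(k_1>l)\le5e^{17b-l}$. By Lemma~\ref{L-comp}~i),
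\begin{equation}\label{good}
r\,h^2(Q(\hat\mu_l),Q)\le8l\quad\mbox{for all integers }l\in[k_1,r/4].
\end{equation}

\subsubsection{Rules A and C}
We take $k=k_1$. For Rule A, if $k>r/4$, we use $rh^2\le r\le4k$. Otherwise (\ref{good}) shows that $k$ satisfies the condition which defines $\hat l$. Hence $\hat l\le k$, and
\[
r\,h^2(Q(\hat\mu_{\hat l}),Q)\le2r\,h^2(Q(\hat\mu_{\hat l}),Q(\hat\mu_k))+2r\,h^2(Q(\hat\mu_k),Q)\le80k .
\]
For Rule C, if $r<4$ or $k>\hat l$, then $r\le4k\sqrt r$. Otherwise (\ref{good}) gives the bound $8\hat l\le8\sqrt r$.

\subsubsection{Rule B}
The case $r=1$ is trivial, so let $r'=\lfloor r/2\rfloor\ge r/3$. Let $\pi(y)=\P(|X-X'|>y)$ for independent $X$ and $X'$ with law $Q$. The count $N=r'\hat\pi(y)$ is a sum of independent Bernoulli variables, and Chernoff's bound gives $\P[(\sqrt N-\sqrt{\E N})^2>x]\le2e^{-x}$. Moreover,
\[
\bigl(\sqrt{\E N}-\sqrt{r'\pi(y)}\bigr)^2\le\sum_j\Bigl(\sqrt{\P(W_j>y)}-\sqrt{\pi(y)}\Bigr)^2\le2b .
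\]
Set $y_1=\sigma\sqrt{8/\eta}$, and let $k_2$ be the largest value of $(r'/2)(\sqrt{\hat\pi(y)}-\sqrt{\pi(y)})^2$ for $y\in\{0,\sigma,y_1\}$. Then $\P(k_2>l)\le6e^{2b-l}$. Thus $k=\max\{k_1,\lceil k_2\rceil\}$ satisfies the second part of (\ref{cell}).

If $k>\eta r/24$, the first part is trivial. Otherwise, set $\eps=\sqrt{k/r}$. For the three values of $y$,
\[
\bigl|\sqrt{\hat\pi(y)}-\sqrt{\pi(y)}\bigr|\le\sqrt6\,\eps\le\sqrt\eta/2 .
\]
Markov's inequality gives $\pi(y_1)\le\eta/4$, hence $\hat\pi(y_1)\le\eta$. If $u=1$, it also gives $\pi(0)\le2\sigma^2$. Therefore
\[
\hat\sigma\le C(K)(\sigma+u\eps).
\]
For a lower bound we use Lemma~\ref{L-comp}~iv). If $\sigma\ge u$, then $\pi(\sigma)\ge4\eta$, so that $\hat\pi(\sigma)>\eta$ and $\hat\sigma\ge\sigma$. If $\sigma<u=1$, then $\pi(0)\ge4\eta\sigma^2$, so that $\hat\sigma\ge2\sigma-\eps\sqrt{6/\eta}$. In both cases,
\[
\sigma\le\hat\sigma+110Ku\eps .
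\]

Lemma~\ref{L-comp}~ii) now shows that $|\hat\mu_l-\mu|\le\omega_l$ for all integers $l\in[k,\eta r/24]$. Since $\omega_l$ is nondecreasing in $l$, we get $\hat l\le k$ and
\[
|\hat\mu_{\hat l}-\mu|\le3\omega_k\le C(K)(\sigma\eps+u\eps^2).
\]
We apply the first bound of Lemma~\ref{L-comp}~iii) if $\sigma\ge u\eps$, and the second one otherwise. This gives $h^2(Q(\hat\mu_{\hat l}),Q)\le C(K)\eps^2$, which is the first part of (\ref{cell}).

\subsubsection{Conclusion}
For each set $I$, choose $Q\in\Q$ such that the corresponding $b_I$ is within 1 of its infimum, and let $k_I$ be given by (\ref{cell}). Then $k_I$ is stochastically smaller than $17b_I+4$ plus a standard exponential variable, so that $\E[e^{k_I/2}]\le e^{9b_I+3}$. The $k_I$ attached to the cells of a given partition are independent. By (\ref{kraft}), with probability at least $1-e^{-z}$,
\[
\sum_{I\in m}k_I\le2\left[9B_\Q(m)+12|m|+\Delta_m+z\right]\quad\mbox{for all }m\in\M .
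\]
Since $\ell_\Q(\hat s)\le\sum_{I\in\hat m}(2b_I+2\Gamma k_I)$, it remains to take $m=\hat m$ and to apply (\ref{main}) with $\alpha=1$.

\subsection{Proof of Theorem~\ref{T-low}}
Set $p=n^{-1/2}\le1/2$ and let the $X_i$ be i.i.d.\ Bernoulli variables with parameter $p$. Let $a$ be the expected number of indices $i$ such that $X_i=0$ and $\hat s_i>p/4$.

Suppose first that $a\le n/4$. The expected number of indices with $\hat s_i\le p/4$ is then at least $n(1-p)-a\ge n/4$. Take for $\Q$ the Bernoulli family and $s_i=p$, so that $R_\Q=1$. For $t\le p/4$, we have $h^2(Q(p),Q(t))\ge p/8$. The risk is thus at least $np/32=\sqrt n/32$.

Suppose now that $a>n/4$. Set $\eps=p/8$ and $\theta_1=\eps^{-1}\log3$, and take the family with base measure
\[
\nu=\delta_0+\delta_\eps+\eps e^{-\theta_1}\delta_1 .
\]
Its element with parameter $\theta_1$ has mean at most $2\eps=p/4$. Every element with a larger parameter gives mass at most $1/4$ to the point $0$. Hence $h^2(\delta_0,Q(t))\ge1/2$ for all $t>p/4$.

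For $s\in\{0,1\}^n$, we have $Q(s_i)=\delta_{s_i}$, so that the data are equal to $s$. Letting the parameter tend to $-\infty$ in (\ref{oracle}) shows that $R_\Q\le1+\sum_is_i$. Now draw the $s_i$ independently from the Bernoulli law with parameter $p$. The average of the loss is at least $a/2>n/8$, while the average of $R_\Q$ is at most $2\sqrt n$. There is therefore some $s$ for which the loss is at least $(\sqrt n/16)R_\Q$.

\vspace{8mm}
\noindent{\large\bf References}\vspace{1mm}
\setlength{\parskip}{1mm}

{\small

ARLOT, S., CELISSE, A.\ and HARCHAOUI, Z. (2019). A kernel multiple change-point algorithm via model selection. {\it J. Mach. Learn. Res.} {\bf 20}, no.~162.

AUDIBERT, J.-Y.\ and CATONI, O. (2011). Robust linear least squares regression. {\it Ann. Statist.} {\bf 39}, 2766--2794.

BARAUD, Y. (2011). Estimator selection with respect to Hellinger-type risks. {\it Probab. Theory Relat. Fields} {\bf 151}, 353--401.

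BARAUD, Y.\ and BIRG\'E, L. (2009). Estimating the intensity of a random measure by histogram type estimators. {\it Probab. Theory Relat. Fields} {\bf 143},239--284. arXiv:math/0608663.

BARAUD, Y., BIRG\'E, L.\ and SART, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Invent. Math.} {\bf 207}, 425--517.

BARAUD, Y.\ and CHEN, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

BARAUD, Y., GIRAUD, C.\ and HUET, S. (2009). Gaussian model selection with an unknown variance. {\it Ann. Statist.} {\bf 37}, 630--672.

BARNDORFF-NIELSEN, O. (1978). {\it Information and Exponential Families in Statistical Theory}. Wiley, Chichester.

BIRG\'E, L.\ and MASSART, P. (2001). Gaussian model selection. {\it J. Eur. Math. Soc.} {\bf 3}, 203--268.

BIRMAN, M.S.\ and SOLOMJAK, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. {\it Math. USSR Sbornik} {\bf 2}, 295--317.

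BROWN, L.D., CAI, T.T.\ and ZHOU, H.H. (2010). Nonparametric regression in exponential families. {\it Ann. Statist.} {\bf 38}, 2005--2046.

CHEN, J. (2022). Estimating a regression function in exponential families by model selection. arXiv:2203.06656.

CLARKSON, K.L.\ and SHOR, P.W. (1989). Applications of random sampling in computational geometry, II. {\it Discrete Comput. Geom.} {\bf 4}, 387--421.

CLEYNEN, A.\ and LEBARBIER, E. (2017). Model selection for the segmentation of multiparameter exponential family distributions. {\it Electron. J. Stat.} {\bf 11}, 800--842.

COHEN, M.B., LEE, Y.T., MUSCO, C., MUSCO, C., PENG, R.\ and SIDFORD, A. (2015). Uniform sampling for matrix approximation. In {\it Innovations in Theoretical Computer Science}, 181--190.

FRICK, K., MUNK, A.\ and SIELING, H. (2014). Multiscale change point inference. {\it J. R. Stat. Soc. B} {\bf 76}, 495--580.

GOLDENSHLUGER, A.\ and LEPSKI, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\it Ann. Statist.} {\bf 39}, 1608--1632.

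HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} {\bf 58}, 13--30.

KALBFLEISCH, J.D. (1978). Likelihood methods and nonparametric tests. {\it J. Amer. Statist. Assoc.} {\bf 73}, 167--170.

KOLACZYK, E.\ and NOWAK, R. (2004). Multiscale likelihood analysis and complexity penalized estimation. {\it Ann. Statist.} {\bf 32}, 500--527.

LEPSKII, O.V. (1991). Asymptotically minimax adaptive estimation I: Upper bounds. Optimally adaptive estimates. {\it Theory Probab. Appl.} {\bf 36}, 682--697.

LIANG, K.-Y.\ and QIN, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. {\it J. R. Stat. Soc. B} {\bf 62}, 773--786.

LIANG, T., RAKHLIN, A.\ and SRIDHARAN, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In {\it Conference on Learning Theory}, 1260--1285.

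LUGOSI, G.\ and MENDELSON, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. {\it Ann. Statist.} {\bf 49}, 393--410.

MADRID PADILLA, O.H., YU, Y., WANG, D.\ and RINALDO, A. (2021). Optimal nonparametric change point analysis. {\it Electron. J. Stat.} {\bf 15}, 1154--1201.

NING, Y., ZHAO, T.\ and LIU, H. (2017). A likelihood ratio framework for high-dimensional semiparametric regression. {\it Ann. Statist.} {\bf 45}, 2299--2327.

RATHOUZ, P.J.\ and GAO, L. (2009). Generalized linear models with unspecified reference distribution. {\it Biostatistics} {\bf 10}, 205--218.

SART, M. (2014). Estimation of the transition density of a Markov chain. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} {\bf 50}, 1028--1068.

}
\end{document}
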